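# Linear Kullback–Leibler aggregation without curvature bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In fixed design regression with responses from an exponential family, Rigollet (2012) matched the best linear combination of a dictionary of rank $D$ up to a Kullback–Leibler remainder of order $D/n$, assuming that the cumulant function has curvature bounded above and below. We determine how far this assumption can be weakened. For estimators in the span of the dictionary, it cannot be weakened at all. For arbitrary estimators, the rate $D/n$ holds uniformly over dictionaries and regression functions if and only if the maximum likelihood estimator based on a single observation has bounded risk. In every other regular family, the minimax excess risk is infinite or at least of order $(D/n)\log(en/D)$, which is the exact order for Poisson responses. For gamma responses, the rate is $D/n$ if the shape exceeds one, and the risk is infinite otherwise.

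*Keywords:* aggregation, generalized linear models, oracle inequalities, minimax lower bounds, self-concordance.

## 1. Introduction

Linear aggregation asks for an estimator that performs nearly as well as the best linear combination of given functions, without assuming that any combination is correct. For Gaussian responses, the price is of order $D/n$, where $D$ is the rank of the dictionary and $n$ is the sample size [Nemirovski (2000), Tsybakov (2003)]. With fixed design, this requires nothing of the dictionary or of the regression function.

Rigollet (2012), hereafter R12, extended the problem to exponential families with cumulant function $b$. If $\kappa^2\le b''\le B^2$, Theorem 3.3 of R12 shows that the maximum likelihood aggregate has expected excess Kullback–Leibler risk at most
$$
\frac{2B^2}{\kappa^2}\,\frac Dn. \tag{1.1}
$$
To compete with all linear combinations, these curvature bounds must hold on the whole real line. Among the five families tabulated in R12, only the normal family qualifies. The lower bounds of R12 also assume curvature bounds, so they do not tell whether the restriction is needed.

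We identify exactly the families in which the rate $D/n$ is attainable. For estimators that are linear combinations of the dictionary, (1.1) is optimal in every family, including the factor $B^2/\kappa^2$. For general estimators, the curvature bounds can be replaced by a much weaker condition, which is necessary and sufficient.

Later work on aggregation in generalized linear models retains curvature bounds [Abramovich and Grinshtein (2016)]. Ostrovskii and Bach (2021) replace them by self-concordance, but their guarantees involve an effective dimension and a minimal sample size that depend on the distribution of the data. The benefit of leaving a misspecified model is well known in prediction with logarithmic loss [Grünwald and Kotłowski (2010), Hazan, Koren and Levy (2014), Foster et al. (2018)].

Two works are closest to ours. Mourtada and Gaïffas (2022) refit the likelihood with a virtual response and bound the excess risk by leverage scores, in Gaussian and logistic regression. Their predictive density need not belong to the exponential family, whereas the problem of R12 requires a member of it. Qian, Rakhlin and Zhivotovskiy (2024) obtain regret $O(D\log n)$ for sequential logistic regression on an arbitrary known design, which gives the rate $D(\log n)/n$ for Bernoulli responses. To our knowledge, no bound of order $D/n$, uniform over dictionaries and regression functions, was known for any family with an unbounded curvature ratio.

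Below, $C$ and $c$ denote positive constants that may change from line to line and depend only on the family. The canonical basis of $\mathbb R^n$ is $e_1,\dots,e_n$, and $\mathbf 1=(1,\dots,1)$.

Section 2 defines the minimax risks. Section 3 gives the characterization and the estimator, and Section 4 gives the lower bounds. Examples are treated in Section 5 and proofs in Section 6.

## 2. Linear Kullback–Leibler aggregation

### 2.1. Setup and notation

Consider a nondegenerate family of densities $\exp\{y\theta-b(\theta)\}$ with respect to a measure on $\mathbb R$. The known dispersion parameter of R12 has been absorbed by rescaling $\theta$, which changes neither the span of a dictionary nor the ratio
$$
\rho=\sup b''/\inf b''\in[1,\infty].
$$
We assume throughout that the family is *regular*, that is, its natural parameter space $\Theta$ is open. Then $b'$ is a diffeomorphism from $\Theta$ onto the interior $\mathcal M$ of the convex hull of the support [Brown (1986), Chapter 3]. Its inverse is denoted by $\theta(\cdot)$.

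For $x,y\in\mathcal M$, let $P_x$ be the member of the family with mean $x$, let $\sigma^2(x)=b''(\theta(x))$ be its variance, and put
$$
K(x,y)=\mathcal K(P_x\|P_y)=b(\theta(y))-b(\theta(x))-x\{\theta(y)-\theta(x)\}=\int_y^x\frac{x-z}{\sigma^2(z)}\,dz .
$$
The family has a *boundary atom* if an endpoint of $\mathcal M$ has positive probability. We set $K(x,y)=\infty$ when $y$ is an endpoint.

We observe independent $Y_i\sim P_{f_i}$, $i=1,\dots,n$, where $f\in\mathcal M^n$ is arbitrary. Functions on the design are identified with vectors of $\mathbb R^n$. A dictionary matters only through its span $V$, which is assumed to meet $\Theta^n$.

### 2.2. Two minimax risks

An *estimator* is a statistic $T$ with values in $\mathcal M^n$. Its excess risk is
$$
\mathcal E(T)=\frac1n\sum_{i=1}^nK(f_i,T_i)-\inf_{v\in V\cap\Theta^n}\frac1n\sum_{i=1}^nK(f_i,b'(v_i)).
$$
For $1\le D\le n$, define
$$
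\mathcal R_{n,D}=\sup_{\dim V\le D}\ \inf_T\ \sup_{f\in\mathcal M^n}\mathbb E_f\,\mathcal E(T).
$$
The infimum is over all estimators, as in the lower bounds of R12. We call $T$ an *aggregate* if $(\theta(T_i))_{i\le n}\in V$. Restricting the infimum to aggregates defines $\mathcal R^{\rm agg}_{n,D}$.

## 3. Main results

The upper and lower bounds on $b''$ are Conditions 1 and 2 of R12. We replace both by a restriction on the asymmetry of the divergence.

**Condition 3.** There exist $C_3>0$ and $\gamma\in(0,1)$ such that
$$
K(x,y)\le C_3\,e^{\gamma K(y,x)}\qquad\text{for all }x,y\in\mathcal M .
$$

If $\rho<\infty$, then $K(x,y)\le\rho K(y,x)$, so Condition 3 holds.

### 3.1. A characterization

**Theorem 3.1.** *For a regular exponential family, the following are equivalent.*

1. *There is $C$ such that $\mathcal R_{n,D}\le CD/n$ for all $1\le D\le n$.*
2. *$\liminf_{n\to\infty}n\mathcal R_{n,2}/\log n=0$.*
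3. *For a single observation $Y$, one has $\sup_{x\in\mathcal M}\mathbb E_xK(x,Y)<\infty$.*
4. *Condition 3 holds.*

Statement 3 concerns maximum likelihood estimation from one observation in a correctly specified model. It nevertheless decides the question for all sample sizes, all designs and any amount of misspecification.

### 3.2. The estimator

Under Condition 3, we have $Y_i\in\mathcal M$ almost surely, and there is $S\ge1$ such that
$$
|b'''|\le2S\,(b'')^{3/2}; \tag{3.1}
$$
see Lemmas 6.1 and 6.2. For $y\in\mathcal M^n$, let
$$
\hat v(y)=\mathop{\arg\min}_{v\in V\cap\Theta^n}\sum_{j=1}^nK(y_j,b'(v_j))
$$
be the maximum likelihood aggregate.

Fix $i$. If the $i$th coordinate vanishes on $V$, put $T_i=b'(0)$. Otherwise, replace $Y_i$ by a variable $y\in\mathcal M$ and keep the other observations. Let $t(y)$ be the resulting $i$th coordinate of $\hat v$, and put
$$
m(y)=b'(t(y)),\qquad \ell(y)=m'(y).
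$$
These are the fitted mean and the leverage of observation $i$. A fixed point $y_0=m(y_0)$ is a leave-one-out prediction, because observation $i$ then drops out of the likelihood equations.

Let $\varepsilon_*>0$ be a small constant. If there is no fixed point with $\ell(y_0)\le\varepsilon_*$, put $T_i=Y_i$. If there is one, it is unique. In that case write $\varepsilon=\ell(y_0)$ and $u=\log^2\varepsilon$, and define $T_i$ by
$$
\theta(T_i)=\begin{cases}
\theta(y_0)+6S^2\varepsilon\,\dfrac{Y_i-y_0}{\sigma^2(y_0)},&K(Y_i,y_0)\le u,\\[2mm]
\theta(\bar y),&u<K(Y_i,y_0)\le u^3,\\[1mm]
\theta(Y_i),&K(Y_i,y_0)>u^3,
\end{cases} \tag{3.2}
$$
where $\bar y$ is the point between $y_0$ and $Y_i$ with $K(\bar y,y_0)=1$.

**Theorem 3.2.** *Assume Condition 3. There exist $\varepsilon_*,C_*>0$, depending only on $C_3$ and $\gamma$, such that $T$ is well defined and, for every $V$ and every $f\in\mathcal M^n$,*
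$$
\mathbb E_f\,\mathcal E(T)\le C_*\frac{\dim V}{n}.
$$

### 3.3. Discussion

The ratio in (1.1) appears because the true variance of a response can greatly exceed its fitted variance. Under (3.1), this can happen only if the true mean is far from the fitted mean. Moving the prediction slightly toward $Y_i$ then gains more than the extra variance costs. This is the role of the first line of (3.2), while the other two handle gross misfit.

Corrections proportional to leverage were used by Forster and Warmuth (2002) and by Mourtada and Gaïffas (2022), who predict an unseen response. Here $T_i$ depends on $Y_i$ itself, and the main work is to control this dependence.

## 4. Optimal rates of aggregation

We first show that an estimator must leave the span in order to improve on (1.1).

**Theorem 4.1.** *In every regular family and for every $D\ge2$,*
$$
\liminf_{n\to\infty}n\,\mathcal R^{\rm agg}_{n,D}\ge\frac{\rho D}{96}.
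$$

If $\rho<\infty$, regularity forces $\Theta=\mathbb R$, and (1.1) gives $n\mathcal R^{\rm agg}_{n,D}\le2\rho D$. Aggregates therefore attain the rate $D/n$ exactly when Conditions 1 and 2 hold globally. The variance ratio behind Theorem 4.1 is familiar from White (1982) and, for plug-in codes, from Grünwald and Kotłowski (2010).

The next theorem applies to all estimators. Its proof uses only correctly specified regression functions.

**Theorem 4.2.** *Let $2\le D\le n$.*

(a) *If the family has a boundary atom, then $\mathcal R_{n,D}\ge c\,\dfrac Dn\log\dfrac{en}D$.*

(b) *If it has no boundary atom and Condition 3 fails, then $\mathcal R_{n,D}=\infty$.*

Thus no family has a rate strictly between $D/n$ and $(D/n)\log(en/D)$. Part (a) is a missing mass argument; see Fogel and Feder (2025) for related logarithmic lower bounds in binary prediction. The gap cannot be widened.

**Theorem 4.3.** *For the Poisson family, $\mathcal R_{n,D}\le C\,\dfrac Dn\log\dfrac{en}D$ for all $1\le D\le n$.*

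Our upper bounds hold in expectation. We do not prove deviation bounds, and we do not determine the exact rate in every family with a boundary atom.

## 5. Examples

### 5.1. Classical families

For $2\le D\le n$, the five families of R12 behave as follows.

| Family | Order of $\mathcal R_{n,D}$ |
|---|---|
| Normal | $D/n$ |
| Gamma, shape $\alpha>1$ | $D/n$ |
| Gamma, shape $\alpha\le1$ | $\infty$ |
| Poisson | $(D/n)\log(en/D)$ |
| Bernoulli, negative binomial | at least $(D/n)\log(en/D)$ |

The lower bound $cD/n$ in the first two rows is the usual two-point argument on $D$ disjoint blocks. For the gamma family,
$$
K(x,y)=\alpha\{x/y-1-\log(x/y)\}.
$$
Hence $\mathbb E_xK(x,Y)$ does not depend on $x$, and it is finite exactly when $\alpha>1$.

In the gamma family, aggregates are not even uniformly consistent. Take $V=\operatorname{span}(\mathbf 1)$ and $f=\mathbf 1+jne_1$ with $j\in\{1,2\}$. The aggregate with constant mean $z$ has excess risk $K(1+j,z)$, while the divergence between the two laws of the sample stays bounded. Therefore $\inf_n\mathcal R^{\rm agg}_{n,1}>0$.

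### 5.2. A skewness criterion

**Corollary 5.1.** *If the absolute skewness $|b'''|/(b'')^{3/2}$ is bounded by a constant $s<2$, then $\mathcal R_{n,D}\le C(s)D/n$. The conclusion fails for $s=2$.*

*Proof.* We may assume $s>0$. Put $a=s/2$, so that $|\sigma'|\le a$. Parametrize the segment from $x$ to $y$ by the length element $|dz|/\sigma(z)$, and let $d$ be its total length. The function $r=|z-x|/\sigma(z)$ starts at zero, satisfies $|r'-1|\le ar$, and has integral $K(x,y)$. Consequently,
$$
(ad-1)/a^2\le K(x,y)\le e^{ad}/a^2 .
$$
The same bounds hold for $K(y,x)$, so Condition 3 holds with $\gamma=a^2$ and $C_3=e/a^2$. The gamma family with $\alpha=1$ has skewness $2$. ∎

A log-concave density on $\mathbb R$ has absolute skewness at most $2$ [Bubeck and Eldan (2015)]. Averaging two independent copies reduces this bound to $\sqrt2$. Hence, in every exponential family of log-concave densities, two replicates per design point give the rate $D/n$ with an absolute constant. With one replicate, the minimax risk can be infinite.

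## 6. Proofs

### 6.1. Preliminaries on exponential families

We use the three-point identity
$$
K(x,z)=K(x,y)+K(y,z)+(x-y)\{\theta(y)-\theta(z)\}, \tag{6.1}
$$
the Chernoff bound
$$
P_x(Y\le y)\le e^{-K(y,x)}\quad(y\le x), \tag{6.2}
$$
together with its upper tail version, and the data processing bound
$$
K(x,y)\ge P_x(E)\log\frac1{P_y(E)}-\log2 \tag{6.3}
$$
for any event $E$. Since $\Theta$ is open, $b$ diverges at its finite endpoints. With strict convexity, this shows that $K(x,y)\to\infty$ as $y$ tends to either end of $\mathcal M$.

Inequality (3.1) is the self-concordance of Nesterov and Nemirovskii (1994), and the consequences listed in the next lemma are of a standard type.

**Lemma 6.1.** *Suppose that $K(x,y)\le1$ implies $K(y,x)\le C'$. Then (3.1) holds with some $S\ge1$ depending only on $C'$. Moreover, $\sigma$ is $S$-Lipschitz on $\mathcal M$, $(b'')^{-1/2}$ is $S$-Lipschitz on $\Theta$, and each tends to zero at the finite endpoints of its domain. Finally, with $C_0=5S^2$,*
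$$
\max\Big\{\frac{|x-y|}{\sigma(y)},\ \sigma(x)|\theta(x)-\theta(y)|\Big\}\le2S\{1+K(x,y)\}, \tag{6.4}
$$
$$
1+K(x,z)\le C_0\{1+K(x,y)\}\{1+K(y,z)\}. \tag{6.5}
$$

*Proof.* Fix $x$ and choose $y$, on either side of $x$, with $K(x,y)=1$. Put $Z=\{\theta(y)-\theta(x)\}(Y-x)$, so that $dP_y/dP_x=e^{Z-1}$. Then $P_y(Z>1/2)\ge1-e^{-1/2}$. As $K(y,x)\le C'$, (6.3) gives $P_x(Z>1/2)\ge c$. Hence
$$
\sigma(x)|\theta(y)-\theta(x)|=(\mathbb E_xZ^2)^{1/2}\ge c.
$$
Since $\mathbb E_xe^Z=e$ for both choices of $y$, we get $\mathbb E_x\exp\{c|Y-x|/\sigma(x)\}\le2e$. The standardized third moment is therefore bounded, which is (3.1).

The Lipschitz bounds follow by differentiation. At a finite endpoint of $\Theta$, $b$ diverges, so $b''$ is unbounded. At a finite endpoint of $\mathcal M$, the support is bounded on that side, so $\theta(\cdot)$ diverges and $\theta'=\sigma^{-2}$ is unbounded. The two Lipschitz functions thus vanish at these endpoints.

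Let $r$ be either quantity on the left of (6.4), and suppose $r\ge1$. Taylor's formula, in the mean or in the natural parameter, gives
$$
K(x,y)\ge\int_0^r\frac{r-s}{(1+Ss)^2}\,ds\ge\frac{r-1}{1+S}.
$$
This proves (6.4). Inserting (6.4) in (6.1) proves (6.5). ∎

**Lemma 6.2.** *Under Condition 3, there is no boundary atom and Lemma 6.1 applies. For all $x\in\mathcal M$, $r>0$ and $s\ge0$,*
$$
P_x\{1+K(x,Y)\ge r\}\le Cr^{-1/\gamma}, \tag{6.6}
$$
$$
\mathbb E_x\big[\{1+K(x,Y)+K(Y,x)\}\,\mathbb I\{K(Y,x)\ge s\}\big]\le Ce^{-(1-\gamma)s}. \tag{6.7}
$$

*Proof.* The hypothesis of Lemma 6.1 is immediate. As $y$ tends to an end of $\mathcal M$, $K(x,y)$ diverges, and hence so does $K(y,x)$. By (6.2), there is no boundary atom, and $P_x\{K(Y,x)\ge s\}\le2e^{-s}$. Both displays now follow from $1+K(x,Y)+K(Y,x)\le Ce^{\gamma K(Y,x)}$. ∎

### 6.2. Proof of Theorem 3.2

In this subsection, $C$ and $c$ depend only on $C_3$ and $\gamma$. The case $V=\{0\}$ is trivial.

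The criterion defining $\hat v(y)$ is strictly convex and has compact sublevel sets in $V\cap\Theta^n$. Its minimizer exists, is unique, and is smooth in $y$ by the implicit function theorem. Let the columns of $X$ be a basis of $V$, and put $W=\operatorname{diag}(b''(\hat v_j))$. Differentiating the likelihood equations gives
$$
G:=\partial\hat v/\partial y=X(X^\top WX)^{-1}X^\top .
$$
The leverages $\ell_i=W_{ii}G_{ii}$ are the diagonal entries of the orthogonal projection $W^{1/2}GW^{1/2}$. Thus
$$
0\le\ell_i\le1,\qquad\sum_i\ell_i=\dim V. \tag{6.8}
$$
Differentiating again and using (3.1) and $GWG=G$,
$$
\Big|\frac{\partial G_{ii}}{\partial y_i}\Big|=\Big|\sum_jb'''(\hat v_j)G_{ij}^3\Big|\le2S\Big(\sum_jW_{jj}G_{ij}^2\Big)^{3/2}=2S\,G_{ii}^{3/2}.
$$

Fix an index $i$ for which the $i$th row of $X$ is nonzero, and fix the other observations. In the notation of Section 3.2, we have shown that $t'>0$, that $\ell=\sigma^2(m)t'\le1$, and that $(t')^{-1/2}$ is $S$-Lipschitz.

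In particular, $y-m(y)$ is nondecreasing, so a fixed point with $\ell<1$ is the only fixed point. It persists and varies continuously under small changes of the other observations, which makes $T_i$ measurable.

**Lemma 6.3.** *Let $y_1\in\mathcal M$, $\ell_1=\ell(y_1)$ and $\sigma_1=\sigma(m(y_1))$.*

(a) *If $y\in\mathcal M$ and $|y-y_1|\le\sigma_1/(8S\sqrt{\ell_1})$, then*
$$
|t(y)-t(y_1)|\le\frac{2\ell_1|y-y_1|}{\sigma_1^2},\qquad\frac{\ell_1}2\le\ell(y)\le3\ell_1,\qquad\sigma(m(y))\ge\frac{\sigma_1}2.
$$

(b) *Let $\Gamma\ge1$. If $K(y_1,m(y_1))\le\Gamma$ and $\ell_1\le(40S^2\Gamma)^{-2}$, then $m$ has a fixed point $y_0$ with $\ell(y_0)\le3\ell_1$ and $|y_1-y_0|\le10S\Gamma\sigma(y_0)$.*

*Proof.* (a) On this interval, $(t')^{-1/2}$ lies between $7/8$ and $9/8$ times its value $\sigma_1/\sqrt{\ell_1}$ at $y_1$. This gives the first bound, and hence $|t(y)-t(y_1)|\le1/(4S\sigma_1)$. By Lemma 6.1, $\sigma_1/\sigma(m(y))\in[3/4,5/4]$. The bounds on $\ell=\sigma^2(m)t'$ follow.

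(b) Let $I$ be the closed interval with center $m(y_1)$ and radius $\sigma_1/(2S)$. It lies in $\mathcal M$ by Lemma 6.1. For $y\in I$, (6.4) gives $|y-y_1|\le5S\Gamma\sigma_1$. Part (a) therefore applies, and
$$
|m(y)-m(y_1)|\le15S\Gamma\ell_1\sigma_1\le\sigma_1/(2S).
$$
So $m$ maps $I$ into itself and has a fixed point there. The stated bounds follow from (a). ∎

The next lemma reduces the cost of each observation to its leverage.

**Lemma 6.4.** *Put $\Delta(y)=K(y,m(y))+C_*\ell(y)$. For suitable $\varepsilon_*$ and $C_*$, and for $Y=Y_i\sim P_\mu$ with any $\mu\in\mathcal M$,*
$$
\mathbb E_\mu[K(\mu,T_i)+K(Y,\mu)]\le\mathbb E_\mu\Delta(Y). \tag{6.9}
$$

*Proof.* We first choose $\Gamma$ large, then $\varepsilon_*$ small, and finally $C_*\ge32$ so large that
$$
\Gamma/C_*\le\min\{\varepsilon_*/3,\ (40S^2\Gamma)^{-2}\}.
$$
If there is no fixed point with $\ell\le\varepsilon_*$, Lemma 6.3(b) shows that $\Delta\ge\Gamma$ everywhere. In this case $T_i=Y$, and (6.9) follows from (6.7) with $s=0$.

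Suppose that such a fixed point exists. Standardize the response by $y\mapsto(y-y_0)/\sigma(y_0)$ and the parameter by $\theta\mapsto\sigma(y_0)\{\theta-\theta(y_0)\}$. This preserves $K$, $\ell$ and all the preceding bounds. We may thus assume
$$
y_0=0,\qquad b(0)=b'(0)=0,\qquad b''(0)=1,
$$
and, by reflection, $\mu\ge0$. Write
$$
\phi(y)=K(y,0),\qquad L=\frac1{8S\sqrt\varepsilon},\qquad U=u^{3/(1-\gamma)}.
$$
Let $Z_0,Z_1,Z_2$ be the three events in (3.2), in that order.

Since $b\ge0$, Lemma 6.3(a) at $y_1=0$ gives
$$
\phi(y)-\Delta(y)=yt(y)-b(t(y))-C_*\ell(y)\le2\varepsilon y^2-C_*\varepsilon/2\qquad(|y|\le L). \tag{6.10}
$$
For small $\varepsilon_*$ we have $L\ge10S\Gamma$, so Lemma 6.3(b) gives $\Delta(y)\ge\Gamma$ for $|y|>L$. For $|y|\le L$, (6.10) gives $\Delta(y)\ge\phi(y)-1$. Hence
$$
\Delta(Y)\ge\Gamma\quad\text{on }Z_2. \tag{6.11}
$$

Put $\tau=\theta(T_i)$ and define the gain over the prediction $0$ by
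$$
g=\mu\tau-b(\tau)=\phi(\mu)-K(\mu,T_i).
$$
By (6.4), $|y|\le C\{1+\phi(y)\}$ for all $y$. On $Z_0$ we thus have $|\tau|\le C\varepsilon u$. For small $\varepsilon_*$, Lemma 6.1 then gives $\tau\in\Theta$ and $b(\tau)\le\tau^2\le\varepsilon$. On $Z_1$, Condition 3 gives $b(\tau)=K(0,\bar y)\le C$, and (6.4) gives $|\tau|\le C$. Therefore
$$
|g|\le C\{1+\phi(\mu)\}\ \text{ on }Z_0\cup Z_1,\qquad g=\phi(\mu)-K(\mu,Y)\ \text{ on }Z_2. \tag{6.12}
$$

*Case 1: $\phi(\mu)\ge U$.* Outside $Z_2$, (6.5) gives $1+K(\mu,Y)\ge c\phi(\mu)/u^3\ge c\phi(\mu)^\gamma$. By (6.6), $P_\mu(Z_2^c)\le C/\phi(\mu)$. By (6.7) and (6.12), the left side of (6.9) is then at most a constant that does not depend on $\Gamma$. By (6.11), the right side is at least $\Gamma/2$. This proves (6.9) for large $\Gamma$.

*Case 2: $\phi(\mu)<U$.* By (6.1), $\mathbb E_\mu\phi(Y)=\phi(\mu)+\mathbb E_\mu K(Y,\mu)$. Thus (6.9) is equivalent to
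$$
\mathbb E_\mu g\ge\mathbb E_\mu[\phi(Y)-\Delta(Y)].
$$
Let $E=\{K(Y,\mu)\ge u/(4C_0)\}$. Since $u=\log^2\varepsilon$, inequalities (6.5), (6.7) and (6.12) give, for small $\varepsilon_*$,
$$
\mathbb E_\mu\big[\{1+|\mu Y|+\phi(Y)+|g|\}\mathbb I_E\big]\le CU^2e^{-cu}\le\varepsilon. \tag{6.13}
$$
Outside $E$, (6.5) and $u\ge4C_0$ give
$$
\phi(Y)\le u\max\{1,\phi(\mu)\}, \tag{6.14}
$$
so that $|Y|\le CuU\le L$. Also $\mathbb E_\mu Y^2\le\mu^2+(1+S\mu)^2\le2+3S^2\mu^2$. Combining these facts with (6.10) and $\Delta\ge0$,
$$
\mathbb E_\mu[\phi(Y)-\Delta(Y)]\le6S^2\varepsilon\mu^2+5\varepsilon-C_*\varepsilon/4.
$$
As $C_*\ge32$, it suffices to prove that
$$
\mathbb E_\mu g\ge6S^2\varepsilon\mu^2-3\varepsilon. \tag{6.15}
$$

We first claim that
$$
g\ge1\quad\text{on }Z_1\setminus E. \tag{6.16}
$$
On this event $Y>0$, since otherwise $\phi(Y)\le K(Y,\mu)<u$. Moreover, (6.14) forces $\phi(\mu)>1$. Hence $\mu>\bar y>0$, and $g\ge\bar y\,\theta(\bar y)-b(\theta(\bar y))=\phi(\bar y)=1$.

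Suppose that $\phi(\mu)\le u^2$. Then $Z_2\subset E$ by (6.14). Outside $E$ we have
$$
g\ge6S^2\varepsilon\mu Y-\varepsilon.
$$
On $Z_0$ this follows from the definition of $\tau$. On $Z_1$ it follows from (6.16), because $6S^2\varepsilon\mu Y\le C\varepsilon u^5\le1$. Taking expectations and using (6.13) yields (6.15).

Suppose finally that $u^2<\phi(\mu)<U$, and let $E'=\{K(\mu,Y)\ge u/(4C_0)\}$. Outside $E'$, (6.5) gives $1+\phi(\mu)\le(u/2)\{1+\phi(Y)\}$, which excludes $Z_0$. By (6.12) and (6.16), $g\ge1$ outside $E\cup E'$.

On $Z_0$ we have $|g|\le C\varepsilon uU\le1$. Thus $g\ge-1-K(\mu,Y)$ on $E'\setminus E$. By (6.6),
$$
\mathbb E_\mu[\{1+K(\mu,Y)\}\mathbb I_{E'}]\le Cu^{1-1/\gamma}.
$$
Together with (6.13), this gives $\mathbb E_\mu g\ge1/2$ for small $\varepsilon_*$. Since $6S^2\varepsilon\mu^2\le C\varepsilon U^2\le1/2$, (6.15) follows. ∎

We now finish the proof of the theorem. If the $i$th row of $X$ vanishes, (6.9) holds with equality by (6.1). Apply (6.9) to each $i$, conditionally on the other observations, and sum. By (6.8) and the definition of $\hat v$, for every $v\in V\cap\Theta^n$,
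$$
\mathbb E\sum_i\{K(f_i,T_i)+K(Y_i,f_i)\}\le\mathbb E\sum_iK(Y_i,b'(v_i))+C_*\dim V.
$$
By (6.1), $\mathbb EK(Y_i,b'(v_i))=\mathbb EK(Y_i,f_i)+K(f_i,b'(v_i))$. The terms $\mathbb EK(Y_i,f_i)$ are finite and cancel. ∎

### 6.3. Proof of Theorem 4.1

Split the design into $\lfloor D/2\rfloor$ nearly equal blocks, and put two dictionary functions on each block, vanishing elsewhere. The unnormalized excess risk is a sum over blocks. Under independent priors, the other blocks act only as auxiliary randomization. It therefore suffices to bound the Bayes risk of one block, whose size $N$ tends to infinity.

Fix $x,y\in\mathcal M$, and put $k=\lfloor\sqrt N\rfloor$ and $\delta=\sigma(x)/\sqrt{8k}$. The two functions are the constant $1$ and a function $h$ that equals $1$ at $k$ points, $-1$ at $k$ points, and $0$ elsewhere. For a uniform sign $\omega$, let $f^\omega=x+\omega\delta h$ on the support of $h$. Elsewhere, let $f^\omega$ be the constant that makes its block average equal to $y$. For large $N$, all these values lie in $\mathcal M$.

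Up to a term free of $\lambda$, the total divergence of the aggregate $\lambda_1+\lambda_2h$ is
$$
F_\omega(\lambda)=\sum_ib(\lambda_1+\lambda_2h_i)-Ny\lambda_1-2k\omega\delta\lambda_2 .
$$
If $\omega\lambda_2\le0$, convexity gives $F_\omega(\lambda)\ge N\{b(\lambda_1)-y\lambda_1\}\ge F_\omega(\theta(y),0)$. By Taylor's formula,
$$
F_\omega(\theta(y),0)-F_\omega\Big(\theta(y),\frac{\omega\delta}{\sigma^2(y)}\Big)\longrightarrow\frac{\sigma^2(x)}{8\sigma^2(y)}.
$$
The divergence between the two laws of the block tends to $1/2$. By Pinsker's inequality, any aggregate has $\omega\hat\lambda_2\le0$ with average probability at least $1/4-o(1)$. Its excess risk is always nonnegative, so the block contributes at least $\sigma^2(x)/\{32\sigma^2(y)\}-o(1)$. Sum over the blocks, use $\lfloor D/2\rfloor\ge D/3$, and take the supremum over $x,y$. ∎

### 6.4. Proofs of Theorems 4.2 and 3.1

The last step of the following proof adapts the argument by which Datko (1972) derived exponential stability from integrability.

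**Lemma 6.5.** *Suppose that there is no boundary atom and that some possibly randomized estimator $T$, based on one observation, satisfies $\sup_x\mathbb E_xK(x,T)\le R<\infty$. Then Condition 3 holds.*

*Proof.* We may assume $R\ge1$. The function $K(\cdot,x)$ is the Cramér transform of $P_x$, and it diverges at both ends of $\mathcal M$. At an infinite end this follows from strict convexity. At a finite end $y_*$, its lower limit is at least $-\log P_x(Y=y_*)=\infty$.

Given $x$, choose $y<x$ with $K(y,x)=2R$. Markov's inequality gives $P_y(T\le x)\ge1/2$. By (6.3) and the symmetric argument,
$$
P_x(T\le x)\ge c_0,\qquad P_x(T\ge x)\ge c_0,\qquad c_0=e^{-4R}/4. \tag{6.17}
$$
Put $A=\log(2/c_0)\ge1$. If $y>x$ and $K(x,y)\le A$, then (6.3) and (6.17) give $P_y(T\le x)\ge c$, so that $R\ge cK(y,x)$. The case $y<x$ is symmetric. Thus
$$
K(x,y)\le A\quad\Longrightarrow\quad K(y,x)\le C, \tag{6.18}
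$$
and Lemma 6.1 applies.

Fix $x_0$ and define $x_0>x_1>\cdots$ by $K(x_{k+1},x_k)=A$. This sequence tends to the left end of $\mathcal M$. For $j\le k$, put
$$
w_{jk}=C_0\{1+K(x_j,x_k)\},\qquad p_{jk}=e^{-K(x_k,x_j)}.
$$
For $j\le k\le l$, (6.5) and (6.1) give $w_{jl}\le w_{jk}w_{kl}$ and $p_{jl}\le p_{jk}p_{kl}$. Also $p_{k,k+1}\le1/2$, and $w_{k,k+1}\le C_1$ for a constant $C_1\ge C_0$ by (6.18).

By (6.2) and (6.17), the event $\{T\le x_k,\ Y\ge x_{k+1}\}$ has $P_{x_k}$-probability at least $e^{-A}$. The likelihood ratio $dP_{x_j}/dP_{x_k}$ is nondecreasing and equals $e^Ap_{j,k+1}$ at $x_{k+1}$. Hence
$$
P_{x_j}(T\le x_k)\ge p_{j,k+1}\qquad(j\le k).
$$
With the convention $w_{j,j-1}=0$, summation by parts gives
$$
\begin{aligned}
C_0(1+R)&\ge\sum_{k\ge j}(w_{jk}-w_{j,k-1})\,p_{j,k+1}\\
&=\sum_{k\ge j}w_{jk}(p_{j,k+1}-p_{j,k+2})\ \ge\ \frac1{2C_1}\sum_{k>j}w_{jk}p_{jk}.
\end{aligned}
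$$
So the numbers $Q_{jk}=w_{jk}p_{jk}$ are submultiplicative, and $\sum_{k>j}Q_{jk}\le C_2$ with $C_2$ independent of $j$ and $x_0$.

Take an integer $N\ge2C_2$. For every $j$, some $k\in(j,j+N]$ has $Q_{jk}\le1/2$. Iterating gives $Q_{0k}\le C2^{-k/N}$. On the other hand, $w_{0k}\le C_1^{k+1}$. Define $\eta>0$ by $C_1^\eta=2^{1/N}$. Then $w_{0k}^{1+\eta}p_{0k}\le C$.

For $y\in[x_{k+1},x_k]$, it follows that
$$
K(x_0,y)\le C_1w_{0k}\le C\,p_{0k}^{-1/(1+\eta)}\le C\exp\Big\{\frac{K(y,x_0)}{1+\eta}\Big\}.
$$
The case $y>x_0$ is symmetric. This is Condition 3 with $\gamma=1/(1+\eta)$. ∎

*Proof of Theorem 4.2(b).* Take $V=\operatorname{span}(e_1,\mathbf 1)$ and $f=(x,z,\dots,z)$ with $z$ fixed. The model is correctly specified. If $\mathcal R_{n,D}<\infty$, some estimator has $\sup_x\mathbb EK(x,T_1)<\infty$. Regard $Y_2,\dots,Y_n$ as auxiliary randomization and apply Lemma 6.5. ∎

*Proof of Theorem 4.2(a).* After shifting and possibly reflecting the response, the atom is at the left endpoint $0$. Then $\Theta$ is unbounded below, and the probability $q(\theta)$ of a positive response tends to zero as $\theta\to-\infty$. Fix $\theta_0<0$ in $\Theta$ with $q_0=q(\theta_0)\le1/2$.

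As in Section 6.3, use $\lfloor D/2\rfloor$ blocks with independent priors. Each has size $N\ge\lfloor2n/D\rfloor\ge2$. On a block, take the two functions $i\mapsto e^{\pm\beta i}$. Their span contains
$$
v^J_i=\theta_0\cosh\{\beta(i-J)\},\qquad J=1,\dots,N.
$$
Choose $\beta$ so large that $q(v_i^J)\le q_0/(5N)$ for $i\ne J$. Let the true natural parameter be $v^J$, with $J$ uniform.

For each $J$, all responses in the block vanish with probability at least $1/4$. On this event, given the other blocks, the numbers $\hat q_i=q(\theta(T_i))$ do not depend on $J$. By data processing, the loss at $i$ is at least $\psi(q(v_i^J),\hat q_i)$, where
$$
\psi(p,q)=p\log(p/q)-p+q\ge(\sqrt p-\sqrt q)^2\ge q/2-p.
$$
The block loss on this event, averaged over $J$, is therefore at least
$$
\frac1N\sum_i\Big\{\psi(q_0,\hat q_i)+\frac{N-1}2\hat q_i\Big\}-\frac{q_0}5\ \ge\ q_0\log\frac{N+1}2-\frac{q_0}5\ \ge\ \frac{q_0}2\log\frac{N+1}2,
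$$
where we minimized each summand over $\hat q_i>0$. Since $(N+1)/2\ge\max\{3/2,n/D\}$, summing over the blocks proves the bound. ∎

*Proof of Theorem 3.1.* Statement 4 implies statement 1 by Theorem 3.2, and statement 1 implies statement 2. Statement 2 excludes boundary atoms by Theorem 4.2(a), and then implies statement 4 by Theorem 4.2(b). Statement 4 implies statement 3 by Lemma 6.2. Finally, statement 3 excludes boundary atoms, and implies statement 4 by Lemma 6.5 with $T=Y$. ∎

### 6.5. Proof of Theorem 4.3

We partition the parameter space into cells, in the spirit of the slab experts of Qian, Rakhlin and Zhivotovskiy (2024). Within each cell we refit with a virtual observation, as in Mourtada and Gaïffas (2022). The cells are combined by a progressive mixture [Yang (2000), Catoni (2004)].

Place $Y_i$ independent uniform points in $[0,2]$. This produces independent Poisson processes with rates $\mu_i=f_i/2$. As $K(2x,2y)=2K(x,y)$, it suffices to estimate $\mu$ and compete with the vectors $(e^{v_i})$, where $v\in V'=V-(\log2)\mathbf 1$.

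Let $H=\lceil\log(en/D)\rceil$. The hyperplanes $\{v_i=k\}$, for integers $|k|\le H$, divide $V'$ into
$$
N\le\{en(2H+1)/D\}^D
$$
closed convex cells. In particular, $\log N\le CD\log(en/D)$. Within a cell, each coordinate stays in $(-\infty,-H]$, in a unit interval, or in $[H,\infty)$.

*Estimation within a cell.* For coordinates of the first kind, predict $g_i=e^{-H}$. Against any vector of the cell, this costs at most $ne^{-H}\le D$ in total.

Now restrict attention to the remaining coordinates. For a vector of counts $y$, let $\tilde v(y)$ minimize $\sum_j(e^{v_j}-y_jv_j)$ over the projection of the cell. This projection is a polyhedron on which every coordinate is bounded below, so the minimizer exists and is unique. Put $w_j=e^{\tilde v_j(y)}$ and $d=\tilde v(y+e_i)-\tilde v(y)$. Adding the two first-order optimality conditions gives
$$
\sum_jw_j(e^{d_j}-1)d_j\le d_i. \tag{6.19}
$$
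Each coordinate either ranges over a unit interval or has $w_j\ge e$. Hence (6.19) gives first $0\le d_i\le1$, and then $|d_j|\le1$ for all $j$. It follows that $\sum_jw_jd_j^2\le2d_i$.

The vectors $(\sqrt{w_j}\,d_j)_j$, as $i$ varies, lie in a common subspace of dimension at most $D$. Let $\pi_i$ be the diagonal entries of the orthogonal projection onto it. Then $w_id_i^2\le\pi_i\sum_jw_jd_j^2\le2\pi_id_i$, so $w_i(e^{d_i}-1)\le4\pi_i$. Summing,
$$
\sum_i\{e^{\tilde v_i(y+e_i)}-e^{\tilde v_i(y)}\}\le4D. \tag{6.20}
$$

Let $Y'$ be the counts in $[0,1]$ and put $g_i=\exp\tilde v_i(Y'+e_i)$. The bound $|d_j|\le1$ shows that $\tilde v$ grows at most linearly, so all expectations below are finite. The Poisson identity gives $\mathbb E[\mu_i\log g_i]=\mathbb E[Y_i'\tilde v_i(Y')]$. By (6.20), for every $v$ in the cell,
$$
\mathbb E\sum_i(g_i-\mu_i\log g_i)\le\mathbb E\sum_i\{e^{\tilde v_i(Y')}-Y'_i\tilde v_i(Y')\}+4D\le\sum_i(e^{v_i}-\mu_iv_i)+4D.
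$$
Including the coordinates of the first kind, the expected total excess over the cell is at most $5D$.

*Combining the cells.* Condition on $Y'$, and let $g^1,\dots,g^N$ be the resulting predictions. For $s\in[0,1]$, let $\nu_i(s)$ count the points of process $i$ in $(1,1+s]$, and put
$$
Z(s)=\frac1N\sum_{k=1}^N\prod_i(g^k_i)^{\nu_i(s)}e^{-sg^k_i}.
$$
Let $\bar g(s)$ be the average of the $g^k$ with weights proportional to these summands. Between points, $\log Z$ decreases at rate $\sum_i\bar g_i(s)$. At a point of process $i$, it jumps by $\log\bar g_i(s-)$. Hence, for every $k$,
$$
\mathbb E\int_0^1\sum_i\{\bar g_i(s)-\mu_i\log\bar g_i(s)\}\,ds=-\mathbb E\log Z(1)\le\sum_i(g_i^k-\mu_i\log g_i^k)+\log N.
$$
Finally, set $T=2\,\mathbb E[\int_0^1\bar g(s)\,ds\mid Y]$, where the expectation is over the placement of the points. By Jensen's inequality,
$$
n\,\mathbb E_f\,\mathcal E(T)\le10D+2\log N\le CD\log(en/D).\qquad∎
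$$
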